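\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\graph}{gr}
\newcommand{\ess}[2]{\widehat{#1}^{\,#2}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}

\begin{frontmatter}

\title{Essential refinements and supports of multivariate copulas: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C$ be the copula of a random vector $(\mathbf{U},\mathcal{F}(\mathbf{U}))$ with uniform margins, where $\mathcal{F}$ is Borel and the law of $\mathbf{U}$ is equivalent to Lebesgue measure on $[0,1]^n$. Ruankong and Sumetkijakan showed that the support of $C$ is the $n$-essential closure of the graph of any Borel essential refinement of $\mathcal{F}$. We give a simpler proof of their theorem, including the existence of refinements. The condition defining a refinement involves all open sets, and we show that it needs to be checked on only one.
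\end{abstract}

\end{frontmatter}

\section{Introduction}

The question of which sets can carry a doubly stochastic measure has a long history (see, for instance, \cite{HW,SS,ST}). For a complete dependence copula, all of the mass lies on the graph of a measure-preserving function \cite{ADF}. The closure of that graph may nevertheless be larger than the support, because the function can be changed at will on a null set. Ruankong and Sumetkijakan \cite{RS} dealt with this by extending to higher dimensions the essential closure on the line discussed in \cite{GMZ}; an axiomatic theory followed in \cite{R}. Their main theorem concerns the copula $C$ of a vector $(\bU,\F(\bU))$ with uniform margins, where $\F$ is Borel and the law of $\bU$ is equivalent to Lebesgue measure on $[0,1]^n$. It says that $\supp C$ is the $n$-essential closure of the graph of any ``Borel essential refinement'' of $\F$ \cite[Theorem 3.3.3]{RS}, and it rests on a lemma showing that such refinements exist \cite[Lemma 3.3.2]{RS}.

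We give a simpler proof of the theorem together with the lemma. In \cite{RS}, one collects all open sets on which the refinement condition fails, extracts a countable subfamily, encloses the projection of the affected part of the graph in a Borel null set, and redefines $\F$ there. A proof by contradiction, comparing projections of the old and new graphs, then shows that the new function has no failures of its own. We start instead from the support $S$, which does not move when $\F$ is changed on a null set. The refinement condition turns out to be a condition on the single open set $S^c$. A refinement can therefore be written down and verified by inspection: keep $\F(x)$ if $(x,\F(x))\in S$, and replace it by $0$ otherwise. The same open set shows that no point outside $S$ is in the essential closure.

The ingredients are elementary and not new. The replacement value $0$, the computation of measures by projecting the graph, and the passage from axes to standard subspaces all come from \cite{RS}. The set $S$ is the essential range of $x\mapsto(x,\F(x))$, and it is classical that a Borel map into a Euclidean space takes almost all of its values in its essential range (compare \cite{BZ}). In dynamics, J\"ager \cite[Section 3.1]{J} uses the support of the measure on an invariant graph as a closure that is unaffected by changes on null sets. The largest open null set is also used in the proof of \cite[Lemma 2.10]{GMZ}. What we add is the reduction of the refinement condition to one open set. The only earlier proof of the theorem that we have seen is the one in the arXiv version of \cite{RS}, and all comparisons and statement numbers refer to that version.

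Section 2 fixes the terminology and records two standard facts. Section 3 recalls essential closures and proves the main results. To keep the paper self-contained, the two standard facts are proved in Section 4.

\section{Preliminaries}

\subsection{Multivariate copulas and complete dependence}

\begin{defn}
A \emph{$k$-copula} $C$ is the restriction to $[0,1]^k$ of the joint distribution function of $k$ uniform $[0,1]$ random variables. Their joint law, regarded as a Borel measure on $\mathbb{R}^k$, is written $V_C$. The \emph{support} $\supp\mu$ of a Borel measure $\mu$ on $\mathbb{R}^k$ consists of the points all of whose open neighborhoods have positive measure, and $\supp C=\supp V_C$.
\end{defn}

\begin{defn}
A random variable $Y$ is \emph{completely dependent} on a random vector $\bU$ if $Y=f(\bU)$ almost surely for some Borel function $f$. When each of the uniform variables $U_{n+1},\dots,U_{n+m}$ is completely dependent on the vector of uniform variables $(U_1,\dots,U_n)$, the copula of $U_1,\dots,U_{n+m}$ is called a \emph{bipartite dependence copula}.
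\end{defn}

\subsection{Supports and projections}

We write $\lambda_d$ for Lebesgue measure in dimension $d\ge1$. A \emph{standard subspace} of $\mathbb{R}^k$ is the span of some of the coordinate axes. The orthogonal projections onto a standard subspace $W$ and onto the $j$-th axis are $\pi_W$ and $\pi_j$. If $\dim W=d$, we identify $W$ with $\mathbb{R}^d$ and call a subset of $W$ \emph{null} if its $d$-dimensional Lebesgue outer measure is zero.

\begin{prop}\label{basic}
Let $\mu$ be a Borel measure on $\mathbb{R}^k$ and let $A\subseteq\mathbb{R}^k$.
\begin{enumerate}
\item The set $(\supp\mu)^c$ is open, and an open set $G$ satisfies $\mu(G)=0$ if and only if $G\subseteq(\supp\mu)^c$.
\item If $\pi_j(A)$ is null, then $\pi_W(A)$ is null for every standard subspace $W$ containing the $j$-th axis.
\end{enumerate}
\end{prop}

\section{Essential refinements and the main results}

\subsection{Essential closures and essential refinements}

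The next two definitions are those of \cite{RS}, phrased in terms of null sets.

\begin{defn}
Let $A\subseteq\mathbb{R}^k$ and $1\le d\le k$. The \emph{$d$-essential closure} $\ess{A}{d}$ is the set of points $z$ such that, for every open neighborhood $G$ of $z$, the projection of $G\cap A$ onto some $d$-dimensional standard subspace is not null. We call $A$ \emph{$d$-essentially closed} when $\ess{A}{d}=A$.
\end{defn}

From now on, $W_0$ is the span of the first $n$ axes. The graph of a map $\F\colon[0,1]^n\to[0,1]^m$ is $\graph\F=\{(x,\F(x))\colon x\in[0,1]^n\}\subseteq\mathbb{R}^{n+m}$.

\begin{defn}\label{refinement}
Let $\F\colon[0,1]^n\to[0,1]^m$ be Borel. A \emph{version} of $\F$ is a Borel map $\cH\colon[0,1]^n\to[0,1]^m$ equal to $\F$ $\lambda_n$-almost everywhere. A version $\cH$ is a \emph{Borel essential refinement} of $\F$ if every open set $G\subseteq\mathbb{R}^{n+m}$ satisfies
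\[
\pi_{W_0}(G\cap\graph\cH)\text{ is null}\ \Longrightarrow\ \pi_j(G\cap\graph\cH)\text{ is null for all }j>n.
\]
\end{defn}

\subsection{Supports of bipartite dependence copulas}

Let $\F\colon[0,1]^n\to[0,1]^m$ be any Borel map. For Borel sets $B\subseteq\mathbb{R}^{n+m}$, put
\[
\mu(B)=\lambda_n(\{x\in[0,1]^n\colon(x,\F(x))\in B\}),
\]
and let $S=\supp\mu$. If $\cH$ is a version of $\F$ and $G$ is open, then $\pi_{W_0}(G\cap\graph\cH)$ is the Borel set $\{x\colon(x,\cH(x))\in G\}$, whose Lebesgue measure is $\mu(G)$. So Proposition \ref{basic}(1) gives
\begin{equation}\label{key}
\pi_{W_0}(G\cap\graph\cH)\text{ is null}\iff G\subseteq S^c.
\end{equation}

\begin{lemma}\label{one}
A version $\cH$ of $\F$ is a Borel essential refinement if and only if $\pi_j(S^c\cap\graph\cH)$ is null for all $j>n$. In particular,
\[
\F_0(x)=\begin{cases}\F(x)&\text{if }(x,\F(x))\in S,\\ 0&\text{otherwise}\end{cases}
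\]
defines a Borel essential refinement of $\F$.
\end{lemma}

\begin{proof}
By \eqref{key}, $S^c$ is the largest open set satisfying the premise in Definition \ref{refinement}. Since the conclusion there passes to subsets, the first statement follows. The Borel set $\{x\colon(x,\F(x))\notin S\}$ has measure $\mu(S^c)=0$, so $\F_0$ is a version of $\F$. Each point of $S^c\cap\graph\F_0$ has the form $(x,0)$, so $\pi_j(S^c\cap\graph\F_0)\subseteq\{0\}$ for $j>n$.
\end{proof}

We can now prove the theorem of Ruankong and Sumetkijakan. The assumption on the law of $\bU$ is their condition $\lambda_n\ll V_{C_{\bU}}\ll\lambda_n$, and it holds automatically when $n=1$.

\begin{thm}\label{main}
Let $C$ be the copula of uniform $[0,1]$ random variables $U_1,\dots,U_{n+m}$. Assume that the law of $\bU=(U_1,\dots,U_n)$ has the same null sets as $\lambda_n$ on $[0,1]^n$, and that $(U_{n+1},\dots,U_{n+m})=\F(\bU)$ almost surely for a Borel map $\F\colon[0,1]^n\to[0,1]^m$. Then $\F$ has a Borel essential refinement, and every such refinement $\F^*$ satisfies
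\[
\supp C=\ess{\graph\F^*}{n}.
\]
\end{thm}

\begin{proof}
Lemma \ref{one} gives existence. The measures $V_C$ and $\mu$ are the images of two equivalent measures under $x\mapsto(x,\F(x))$. Hence they have the same null sets, and $\supp C=S$.

If $z\in S$, then \eqref{key} shows that $\pi_{W_0}(G\cap\graph\F^*)$ is not null for any open neighborhood $G$ of $z$. Thus $z\in\ess{\graph\F^*}{n}$.

If $z\notin S$, take the neighborhood $S^c$. The projection of $S^c\cap\graph\F^*$ onto $W_0$ is null by \eqref{key}. Any other $n$-dimensional standard subspace contains the $j$-th axis for some $j>n$, so the projection onto it is null by Lemma \ref{one} and Proposition \ref{basic}(2). Thus $z\notin\ess{\graph\F^*}{n}$.
\end{proof}

In \cite[Corollary 3.3.4]{RS}, this formula is combined with the idempotence of essential closures to show that $\supp C$ is $n$-essentially closed. Neither is needed for that purpose. The argument given for $n=1$ in \cite[Theorem 3.2.1]{RS} works for every $n$ and does not require complete dependence.

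\begin{prop}
Let $C$ be a $k$-copula and $1\le n\le k$. Assume that the marginal $\nu$ of $V_C$ on the first $n$ coordinates satisfies $\nu\ll\lambda_n$, as it does when $n=1$ or when $C$ is as in Theorem \ref{main}. Then $\supp C$ is $n$-essentially closed, and $G\cap\supp C$ has Hausdorff dimension at least $n$ for every open set $G$ that meets $\supp C$.
\end{prop}

\begin{proof}
For such a set $G$, the projection $E=\pi_{W_0}(G\cap\supp C)$ is $\sigma$-compact, and Proposition \ref{basic}(1) gives
\[
\nu(E)\ge V_C(G\cap\supp C)=V_C(G)>0.
\]
Hence $\lambda_n(E)>0$. This proves $\supp C\subseteq\ess{\supp C}{n}$, and it proves the dimension bound because projections do not increase Hausdorff dimension. The reverse inclusion holds since a point outside $\supp C$ has a neighborhood disjoint from it.
\end{proof}

\begin{ex}
We illustrate Lemma \ref{one} in a case where refining is necessary. Let $K$ be the Cantor set and $c$ the Cantor function. Put $f(x)=c(x)$ for $x\in K$ and $f(x)=x$ elsewhere in $[0,1]$. Then $S$ is the diagonal of the unit square. For each integer $r\ge1$, the function $f$ maps $K\cap[\frac13-3^{-r},\frac13]$ onto $[\frac12-2^{-r},\frac12]$, so the $1$-essential closure of $\graph f$ contains the point $(\frac13,\frac12)\notin S$. The refinement in Lemma \ref{one} moves the off-diagonal part of the graph into $K\times\{0\}$, which has null projections on both axes. The $1$-essential closure of the new graph is the diagonal.
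\end{ex}

\section{Proof of basic properties of supports and projections}

\begin{proof}[Proof of Proposition \ref{basic}]
1. By definition, $(\supp\mu)^c$ is the union of all open sets of $\mu$-measure zero. It is therefore open and contains each of them. It is also the union of the countably many open boxes with rational vertices and $\mu$-measure zero, so it has $\mu$-measure zero, as do its open subsets.

2. Let $d=\dim W$. Up to the order of the coordinates, $\pi_W(A)$ is contained in $\pi_j(A)\times\mathbb{R}^{d-1}$, which is null in $\mathbb{R}^d$.
\end{proof}

\end{document}
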